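# Lower Bounds on Value Space Search for Weakly Coupled Markov Decision Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Value space search (Parr, 1998) builds a cache of optimal policies for one region of a Markov decision problem. It stops when, for all values of the exits, the cached policy that is best at each entrance has Bellman error at most $\epsilon$. Parr asked whether the search finds a cache of polynomial size whenever one exists. This paper shows that it does not, even with one entrance, two exits, two actions, and constant discount and $\epsilon$. There is a region with $2m+7$ states in which three policies pass the stopping test, but every cache of *optimal* policies that passes has more than $2^m$ members. The cause is states that are rarely reached. Suppose that every policy reaches every state from a single entrance with discounted probability at least $p$. For a fixed discount, a fixed number $d\ge2$ of exits, and small $\epsilon$ and $p/\epsilon$, the smallest passing cache of optimal policies has worst-case size $\Theta(\epsilon^{-1}(p\epsilon)^{-(d-1)/2})$. For a fixed discount, Parr's question has a positive answer when $d=1$ and $p>0$. It also has one for every fixed $d$ after a small change to the test.

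## 1 Introduction

A large Markov decision problem (MDP) can often be divided into regions that touch at only a few states. The best behavior in a region depends on the values of its exits, and these are unknown until the whole problem is solved. One response is to solve the regions repeatedly as the estimates change (Dean & Lin, 1995). Another is to prepare a cache of policies for each region in advance, and to let a small high-level problem choose among them (Hauskrecht et al., 1998; Parr, 1998). Similar caches are used to transfer knowledge between tasks (Nemecek & Parr, 2021).

The simplest way to fill a cache is to solve the region at every point of an $\epsilon$-grid of exit values. With $d$ exits this takes about $\epsilon^{-d}$ policies. Parr proposed *value space search* as an economical alternative. It uses linear programming to find the exit values at which the cache does worst, adds an optimal policy for them, and repeats. In a small room with two exits it produced 22 policies where the grid would have used millions. Parr left open whether the search always finds a polynomial size cache when there is one.

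This paper shows that the search can be exponentially worse than the smallest cache, and exponentially worse than the grid. The difficulty can be pictured as a room with a seldom visited closet. Cached policies compete on their value at the door, and the stopping test requires the winner to behave well everywhere, including the closet. The closet contributes almost nothing to the value at the door. A policy with a slight advantage elsewhere can therefore win while doing the wrong thing in the closet. Another policy must be added to defeat it. If the new policy is optimal for some exit values, it has a slight advantage of its own and must be defeated in turn.

Section 3 constructs regions in which this process spreads through an entire lattice of policies. Section 4 derives the lower bounds. They concern caches of optimal policies that pass Parr's test, and they hold however the points for solving the region are chosen. Section 5 gives a matching upper bound for such caches. It also shows that, for a fixed discount, the failure cannot occur with one exit if all states are reachable, and that a small change to the test removes it for any fixed number of exits.

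The closest earlier analyses concern greedy approximation of a single convex function or body (Rote, 1992; Kamenev, 1992; Daskalakis, Diakonikolas, & Yannakakis, 2010). In that setting, bounded range, fixed dimension and constant accuracy give a constant number of pieces, so the failure found here cannot occur. Recent work proves that choosing a best small set of policies for an uncertain model is computationally hard (Lutz et al., 2026; Engelen et al., 2026). The bounds below are unconditional, and the model is known exactly.

## 2 Regions and Policy Caches

A *region* $G$ has $n$ states, rewards $R$, a transition model $T$, and a discount factor $\beta\in(0,1)$. Write $H=1/(1-\beta)$. The $k$ states at which $G$ can be entered are its *entrances*. The $d$ outside states reachable in one step are its *exits*, and $d$ is its *fan-out*. The exit values form a vector $v$, which ranges over $[0,1]^d$ unless stated otherwise.

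Policies are stationary and deterministic. The value $f_\pi(s,v)$ of policy $\pi$ at state $s$ is affine in $v$, with nonnegative coefficients that sum to at most 1. At an exit it equals the corresponding entry of $v$. Define $V^*(s,v)=\max_\pi f_\pi(s,v)$ and

$$\mathrm{loss}_\pi(s,v)=V^*(s,v)-f_\pi(s,v).$$

The *Bellman error* of $\pi$ at $v$ is

$$BE_\pi(v)=\max_{s\in G,\,a}\Big[R(s,a)+\beta\sum_{s'}T(s,a,s')f_\pi(s',v)-f_\pi(s,v)\Big].$$

A policy is *optimal at* $v$ if its loss there is zero at every state. Such a $v$ is called an *anchor* of the policy. A cache is *anchored* if each of its policies has an anchor in the permitted range.

A policy in a cache $\Pi$ *dominates* at $(t,v)$ if it maximizes $f_\pi(t,v)$ over $\Pi$. Following Parr, $\Pi$ is **$\epsilon$-optimal** if, for every entrance $t$ and every $v$, the dominating policy has $BE_\pi(v)\le\epsilon$. Ties play no part in the results. The lower bounds assume only that some dominating policy passes, and the upper bounds ensure that all of them do.

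Value space search begins with a policy optimal at $v=0$. It then maximizes $BE_\pi(v)$ over all triples $(t,\pi,v)$ for which $t$ is an entrance and $\pi$ dominates at $(t,v)$. If the maximum exceeds $\epsilon$, it adds a policy optimal at that $v$ and repeats. Its output is an anchored $\epsilon$-optimal cache.

One further parameter is needed. Start at $t$, follow $\pi$, and let $J$ be the first time $s$ is visited, with $J=\infty$ if this does not happen before $G$ is left. The *reach* of $G$ is the minimum of $\mathbb E[\beta^J]$ over all entrances $t$, states $s\in G$, and policies $\pi$. Positive reach serves the purpose of Parr's assumption that actions are noisy: an error anywhere has some effect at the entrance.

**Lemma 1** *For every policy $\pi$:*

1. *$BE_\pi(v)\le\max_s\mathrm{loss}_\pi(s,v)\le H\cdot BE_\pi(v)$.*
2. *$BE_\pi$ is convex, and $|BE_\pi(v)-BE_\pi(v')|\le2\|v-v'\|_\infty$.*
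3. *If the reach is at least $p$, then $\mathrm{loss}_\pi(t,v)\ge p\cdot BE_\pi(v)$ at every entrance $t$.*

**Proof:** In part 1, the left inequality holds because no backup of $f_\pi$ exceeds $V^*$. The right inequality is the standard residual bound (Williams & Baird, 1993). Part 2 holds because $BE_\pi$ is a maximum of affine functions whose gradients have $\ell_1$ norm at most 2. For part 3, the loss is nonnegative and satisfies

$$\mathrm{loss}_\pi(s,v)\ge\beta\sum_{s'}T(s,\pi(s),s')\,\mathrm{loss}_\pi(s',v).$$

Iterating from $t$ until time $J$ gives $\mathrm{loss}_\pi(t,v)\ge p\cdot\mathrm{loss}_\pi(s,v)$ for every $s$. Now apply part 1. ∎

## 3 A Class of Hard Regions

Each region below contains an absorbing *sink* with reward zero. An action is specified by its backup. The expression $c+\sum_i c_is_i$ denotes the action that earns $c$, moves to the state or exit $s_i$ with probability $c_i/\beta$, and otherwise moves to the sink. This is legal if the $c_i$ are nonnegative and sum to at most $\beta$. An exit and its value are denoted by the same letter.

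### 3.1 Dials

For $b\in[0,1]$, let

$$\tau_b(x)=1-b^2+2bx=1+x^2-(x-b)^2 .$$

Among several of these lines, the highest at $x$ is the one with $b$ nearest to $x$.

Let $N\ge2$ be even and let $0<\gamma\le1/3$. A *dial* on exit $x$, with resolution $N$ and gain $\gamma$, is a set of states that lead only to each other, to the sink, and to $x$. It has two distinguished states, $E$ and $O$, with the following properties.

- Every policy has an even *reading* $e$ and an odd reading $o$ in $\{0,\dots,N\}$ such that $f_\pi(E,v)=\gamma\tau_{e/N}(x)$ and $f_\pi(O,v)=\gamma\tau_{o/N}(x)$.
- If the policy is optimal at a point with $x\in[0,1]$, both readings are within 1 of $Nx$.

In the second case the readings have opposite parity and differ by at most 2, so they are consecutive integers.

The *flat dial* has only the states $E$ and $O$, and has $\gamma=\beta/3$. State $E$ has the action $\gamma\tau_{e/N}(x)$ for each even $e$, and $O$ has the corresponding action for each odd $o$. Both properties are immediate.

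The *bisecting dial* obtains exponential resolution with two actions. Fix $m\ge1$ and $0<\alpha\le\beta/3$. The states and their actions, for $0\le i<m$, are

$$
\begin{aligned}
E_0&:\ \alpha\tau_0(x), & E_{i+1}&:\ \beta E_i\ \text{ or }\ \beta O_i,\\
O_0&:\ \alpha\tau_1(x), & O_{i+1}&:\ \alpha(\beta/4)^{i+1}+\tfrac\beta2(E_i+O_i).
\end{aligned}
$$

**Lemma 2** *With $E=E_m$ and $O=O_m$, this is a dial with $N=2^m$ and $\gamma=\alpha\beta^m$. A policy optimal at a point with $x>1$ has readings $N$ and $N-1$.*

**Proof:** Fix a policy. The claim is that $E_i$ and $O_i$ have values $\alpha\beta^i\tau_{e_i/2^i}(x)$ and $\alpha\beta^i\tau_{o_i/2^i}(x)$, where $e_i$ is even and $|e_i-o_i|=1$. This holds with $e_0=0$ and $o_0=1$. The choice at $E_{i+1}$ gives $e_{i+1}\in\{2e_i,2o_i\}$. The identity

$$\tfrac12(\tau_b+\tau_{b'})+\tfrac14(b-b')^2=\tau_{(b+b')/2}$$

gives $o_{i+1}=e_i+o_i$, which completes the induction.

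Each stage therefore halves the interval with endpoints $e_i/2^i$ and $o_i/2^i$. An optimal policy keeps an endpoint nearest to $x$. If $x\in[0,1]$, the interval always contains $x$. If $x>1$, it always contains 1. ∎

This pairing of a choice with an average is not new. It is the recurrence behind the tropical central path of Allamigeon et al. (2018), which Kaul and Végh (2026) adapted to MDPs, and it is close to Yarotsky's (2017) approximation of a parabola. By itself it shows only that there can be many optimal policies. Neighboring readings have nearly equal values, so a few would suffice for constant $\epsilon$. The rest of the construction forces the cache to contain them all.

### 3.2 The Selector and the Gauges

Let $d\ge2$ and $D=d-1$, and let $L$ be an integer with $D\le L\le N$. The exits are $x_1,\dots,x_D$ and $y$. It is convenient to use the scaled coordinates $X=Nx$ and $Y=Ly$. Exit $x_j$ has its own dial, with distinguished states $E^j$ and $O^j$. All dials have the same $N$ and $\gamma$.

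Define parity vectors $\chi_0,\dots,\chi_L\in\{0,1\}^D$ as follows. Let $\chi_0=0$. Obtain $\chi_\ell$ from $\chi_{\ell-1}$ by flipping the coordinate $j\in\{1,\dots,D\}$ with $j\equiv\ell\pmod D$. Let $P^j_\ell$ be $E^j$ if $\chi_\ell[j]=0$, and $O^j$ otherwise.

The *selector* $S$ has one action for each *level* $\ell\in\{0,\dots,L\}$:

$$\frac\beta d\Big[\sum_{j=1}^D P^j_\ell+\frac{3\gamma L^2}{2N^2}\,\tau_{\ell/L}(y)\Big].$$

This is legal because $3\gamma L^2/N^2\le1$.

There is a *gauge* $g_\theta$ for each of the $2L$ numbers $\theta\in(0,L)$ at distance exactly $1/7$ from an integer. It has a *high* action $\beta y$ and a *low* action $\beta\theta/L$. High is better when $Y>\theta$, and low is better when $Y<\theta$. The wrong choice has loss and Bellman error $\beta|Y-\theta|/L$ at that state.

The only entrance, $t$, has the single action

$$\frac\beta2S+\rho\sum_j(E^j+O^j)+\mu\sum_\theta g_\theta,\qquad \rho=\frac{\beta^2}{50d^2},\quad \mu=\frac{\beta\gamma L}{100d^2N^2}.$$

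Its coefficients sum to less than $3\beta/4$. With either kind of dial the reach is positive.

The *label* of a policy is the pair $(w,\ell)$, where $\ell$ is its level at $S$ and $w_j$ is its reading at $P^j_\ell$. Thus $w\in\{0,\dots,N\}^D$ and $w\equiv\chi_\ell\pmod2$. Every pair of this form will be called a label. Substituting the definition of $\tau$ gives

$$f_\pi(t,v)=\Phi(v)-\kappa\,q_\pi(v)+r_\pi(v),\tag{1}$$

where $\Phi$ does not depend on $\pi$, $\kappa=\beta^2\gamma/(2dN^2)$, and

$$
\begin{aligned}
q_\pi(v)&=\|X-w\|_2^2+\tfrac32(Y-\ell)^2,\\
r_\pi(v)&=\rho\sum_j\big(f_\pi(E^j,v)+f_\pi(O^j,v)\big)+\mu\sum_\theta f_\pi(g_\theta,v).
\end{aligned}
$$

### 3.3 How One Policy Forces the Next

An arbitrary policy can set its selector and its gauges independently. An anchored policy cannot.

**Lemma 3** *Let $\pi$ have level $\ell$ and an anchor in $[0,1]^d$ with scaled coordinates $(X',Y')$. Then $|Y'-\ell|\le5/6$. Consequently, $BE_\pi(v)\ge\beta/(7L)$ whenever the coordinate $Y$ of $v$ is a level other than $\ell$.*

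**Proof:** Suppose $Y'>\ell$, so that $\ell<L$. Switching the selector to $\ell+1$ replaces one $w_j$ by the other reading of the same dial. Both readings are within 1 of $X'_j$, so $\|X'-w\|_2^2$ increases by at most 1. The switch is not an improvement, so

$$\tfrac32\big[(Y'-\ell)^2-(Y'-\ell-1)^2\big]\le1 .$$

This says $Y'-\ell\le5/6$. The case $Y'<\ell$ is symmetric.

If $\ell^*>\ell$ is a level, then $Y'\le\ell^*-1/6$. Hence $\pi$ plays low at the gauge with $\theta=\ell^*-1/7$, and this has Bellman error $\beta/(7L)$ when $Y=\ell^*$. If $\ell^*<\ell$, use the gauge with $\theta=\ell^*+1/7$. ∎

Call two labels $(w,\ell)$ and $(w^*,\ell^*)$ *adjacent* if $|\ell-\ell^*|=1$ and $\|w-w^*\|_1=1$. The *test point* from the first to the second has $X=(w+w^*)/2$ and $Y=\ell^*$. It lies in $[0,1]^d$.

**Lemma 4** *Let $\pi$ have an anchor in $[0,1]^d$, and let $v$ be the test point from its label to an adjacent one. Any policy $\sigma$ with $f_\sigma(t,v)\ge f_\pi(t,v)$ has $q_\sigma(v)<9/4$.*

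**Proof:** At the test point, $q_\pi(v)=1/4+3/2=7/4$. By (1), it suffices to show that $r_\sigma(v)-r_\pi(v)<\kappa/2$.

The two readings of $\pi$ on dial $j$ are consecutive and one of them is $w_j$, so both are within $3/2$ of $X_j$. No policy has value above $\gamma(1+x_j^2)$ at $E^j$ or $O^j$. The dials therefore contribute at most

$$2D\rho\cdot\frac{9\gamma}{4N^2}\le0.18\,\kappa$$

to the difference.

The policy $\pi$ can have a loss at $g_\theta$ only if $\theta$ lies between its anchor coordinate $Y'$ and $\ell^*$. By Lemma 3 this interval has length less than 2. It contains at most four thresholds, each with loss at most $2\beta/L$. The gauges therefore contribute at most $8\beta\mu/L\le0.08\,\kappa$. The total is less than $\kappa/2$. ∎

**Lemma 5** *If $\epsilon<\beta/(7L)$, every anchored $\epsilon$-optimal cache contains a policy with each label.*

**Proof:** Let $\pi$ be a cached policy with label $(w,\ell)$, let $(w^*,\ell^*)$ be adjacent, and let $v$ be the test point. Some cached $\sigma$ dominates at $(t,v)$ and has $BE_\sigma(v)\le\epsilon$. By Lemma 3 its level is $\ell^*$, so its label is $(w',\ell^*)$ with $w'\equiv w^*\pmod2$. If $w'\ne w^*$, some coordinate of $w'$ is at least 2 from that of $w^*$, and hence at least $3/2$ from that of $X$. Then $q_\sigma(v)\ge9/4$, contrary to Lemma 4. The set of cached labels is thus closed under adjacency.

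It remains to show that the graph of labels is connected. Every label above level 0 has a neighbor one level down. From any label at level 0, alternating between levels 0 and 1 moves the first coordinate by unit steps in either direction. It can therefore be brought to 1, ending at level 1. Alternating between levels 1 and 2 then brings the second coordinate to 1, and so on. Since $L\ge D$, every label is connected to $((1,\dots,1),D)$. ∎

## 4 Lower Bounds

### 4.1 Two Exits

**Theorem 1** *Let $\beta\in(0,1)$, $m\ge1$, and $0<\delta\le\epsilon<\beta/7$. There is a region with $2m+7$ states, one entrance, two exits, at most two actions per state, and positive reach, with the following properties.*

1. *A cache of three policies is $\delta$-optimal for the range $[0,2]^2$, and hence for $[0,1]^2$. These policies have anchors in $[0,2]^2$.*
2. *For the range $[0,1]^2$, every anchored $\epsilon$-optimal cache has at least $2^m+1$ policies.*
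3. *For the range $[0,2]^2$, every anchored $\epsilon$-optimal cache that contains a policy optimal at the origin has at least $2^m-1$ policies.*

*In particular, value space search generates at least $2^m-1$ policies for either range.*

**Proof:** Take $D=L=1$ and a bisecting dial with $\alpha=\delta/4$. The states are the $2m+2$ dial states, the selector, two gauges, the entrance, and the sink.

For part 1, take the policies optimal at $(2,0)$, $(2,\frac12)$, and $(2,1)$. They make the same choices in the dial, with readings $N$ and $N-1$. They all select level 0, since at $X=2N$ level 0 gives $q\le N^2+3/2$ and level 1 gives $q\ge(N+1)^2$. They differ only at the gauges, which they set to (low, low), (high, low), and (high, high).

For any $v$, one of the three is correct at both gauges, so every dominating policy is correct at both. On $[0,2]$ every $\tau_b$ takes values in $[0,4]$. All backups at the dial states and the selector therefore lie in $[0,4\alpha]$, and the Bellman error at these states is at most $\delta$. The entrance and the sink have one action each.

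For part 2, the labels are the pairs $(w,\,w\bmod 2)$ with $0\le w\le2^m$. Apply Lemma 5.

For part 3, first consider anchors $(x,y)$ outside the unit square. If $x\le1$ and $y>1$, the policy is also optimal at $(x,1)$. Indeed, the dial does not depend on $y$, and level 1 and the high actions are strictly best for all $y\ge1$. If $x>1$, the policy's label has first entry at least $N-1$, by Lemma 2.

A policy optimal at the origin has label $(0,0)$. Suppose that the cache has a policy with an anchor in the unit square and a label with first entry $w\le N-3$. Consider the test point toward $w+1$, where $X=w+\frac12$, and let $\sigma$ be a dominating policy that passes there. By Lemma 4, the first entry of its label is less than $w+2\le N-1$. So $\sigma$ has an anchor in the unit square, and the argument of Lemma 5 shows that this entry is $w+1$. By induction the cache contains labels with $w=0,\dots,N-2$. ∎

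For fixed rational $\beta$ and $\delta$, every number in the model has $O(m)$ bits, so Theorem 1 answers Parr's question in the negative. The size of the gap is easy to illustrate. With $\beta=0.95$, $\epsilon=0.01$, and $m=40$, the region has 87 states. Three policies pass the test, and value space search generates more than $10^{12}$. The region has only $2^{m+3}$ policies altogether, so in part 2 the search stores more than one eighth of them.

Each part rules out a possible remedy. Part 1 shows that relaxing the accuracy does not help, since $\delta$ may be exponentially smaller than $\epsilon$. Part 2 shows that it does not help to choose better anchors, or to prune the cache afterward. Part 3 shows that the search fails even when compared with the best anchored cache. Adding one more optimal policy to the three of part 1 forces exponentially many others.

Part 2 also shows that, for large $m$, the $\epsilon$-grid is not an $\epsilon$-optimal cache in Parr's sense. The grid does contain a good policy for every $v$. The good policy need not be the one that dominates.

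### 4.2 Any Number of Exits

The gauges in Theorem 1 are reached with exponentially small probability. The next theorem shows how the cache size depends on this probability.

**Theorem 2** *For every $d\ge2$ and $\beta\in(0,1)$ there is a $c>0$ such that the following holds. If $0<\epsilon\le c$ and $0<p\le c\epsilon$, there is a region with one entrance, $d$ exits, and reach at least $p$, in which every anchored $\epsilon$-optimal cache has size at least*

$$c\,\epsilon^{-1}(p\epsilon)^{-(d-1)/2}.$$

**Proof:** Use flat dials and $L=\lfloor\beta/(8\epsilon)\rfloor$, so that $\epsilon<\beta/(7L)$. Let $N$ be the largest even integer not exceeding

$$\frac\beta d\sqrt{\frac L{300p}} .$$

For small enough $c$, we have $L\ge D$. Since $pL\le\beta c/8$, we also have $N\ge L$. The construction therefore applies, and the choice of $N$ gives $\mu\ge p$.

Every state other than $t$ is reached in one step with discounted probability at least $\min(\beta/4,\rho,\mu)=\mu$. By Lemma 5, the cache has at least $(L+1)(N/2)^{d-1}$ policies. Finally, $L=\Theta(1/\epsilon)$ and $N=\Theta((p\epsilon)^{-1/2})$, with constants depending only on $d$ and $\beta$. ∎

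This bound is the grid size $\epsilon^{-d}$ multiplied by $(\epsilon/p)^{(d-1)/2}$. Here the numbers of states and actions are allowed to grow as $\epsilon$ and $p$ decrease.

## 5 Upper Bounds

This section shows that Theorem 2 is tight, that two exits are needed in Theorem 1, and that the test can be repaired. The first and third results use a standard packing argument from convex approximation (Dudley, 1974; Bronshteyn & Ivanov, 1975), which Kamenev (1992) applied to greedy methods.

**Lemma 6** *Let $u_1,\dots,u_M\in[0,1]^r$, and let $h_1,\dots,h_M$ be affine functions with gradients $g_i\in[0,1]^r$. Suppose that $\eta>0$, and that $h_j(u_j)>h_i(u_j)+\eta$ and $h_i(u_i)\ge h_j(u_i)$ whenever $i<j$. Then $M\le\lceil\sqrt{r/\eta}\,\rceil^r$.*

**Proof:** Adding the two inequalities gives $(g_j-g_i)\cdot(u_j-u_i)>\eta$. Hence $\|(u_j+g_j)-(u_i+g_i)\|_2^2>4\eta$. Divide $[0,2]^r$ into $\lceil\sqrt{r/\eta}\,\rceil^r$ equal cubes. Each has squared diameter at most $4\eta$, so it contains at most one of the points $u_i+g_i$. ∎

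### 5.1 Searching Along Walls

Let $K=\lceil4/\epsilon\rceil$. A *wall* is a slice of $[0,1]^d$ on which one coordinate is fixed at a multiple of $1/K$. *Wall search* is value space search with $v$ restricted to the walls and with tolerance $\epsilon/2$. It uses Parr's linear programs with one added equality constraint.

**Theorem 3** *If $d\ge2$ and the reach is at least $p>0$, wall search returns an anchored cache that is $\epsilon$-optimal on all of $[0,1]^d$. Its size is at most*

$$1+kd(K+1)\Big\lceil\sqrt{2(d-1)/(p\epsilon)}\,\Big\rceil^{d-1}.$$

**Proof:** Charge each added policy to an entrance $t$ and a wall on which its violation was found. By Lemma 1, the new policy exceeds all earlier ones by more than $p\epsilon/2$ at $t$ and its anchor. Apply Lemma 6, with $r=d-1$, to each of the $kd(K+1)$ pairs. This gives the size bound.

Now suppose that $\pi$ dominates at $(t,v)$ in the final cache. It also dominates at its anchor, which is on a wall. The set on which it dominates is convex, so it contains the segment from $v$ to that anchor. Let $v'$ be the first point of this segment that lies on a wall. Then $\|v-v'\|_\infty\le1/K$ and $BE_\pi(v')\le\epsilon/2$. Lemma 1 gives $BE_\pi(v)\le\epsilon$. ∎

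For $k=1$ this matches Theorem 2 in both $\epsilon$ and $p$. The same count applied to the unmodified search gives $1+k\lceil\sqrt{d/(p\epsilon)}\,\rceil^d$. Exponentially small reach is therefore necessary in Theorem 1 when $\epsilon$ is constant.

### 5.2 One Exit

With one exit, value space search resembles the sandwich and chord algorithms (Rote, 1992; Daskalakis et al., 2010). It differs in that the entrance determines where an interval is split, while any state can demand the split. The proof below uses a product potential of the kind that Radzik (1992) used for Newton's method.

**Theorem 4** *Let $d=1$ and $0<\epsilon\le1$, and let the reach be at least $p>0$. If some $\epsilon$-optimal cache, anchored or not, has $M$ policies, then the number generated by value space search is*

$$O\Big(kMH\log\frac2\epsilon\,\log\frac2{p\epsilon}\Big).$$

**Proof:** A policy's Bellman error is convex and vanishes at its anchor. Once positive, it increases strictly with distance from the anchor. The second point chosen, if there is one, is therefore 1. From then on the chosen points divide $[0,1]$ into *gaps*.

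Suppose that the search selects $(t,\pi,v)$ with error above $\epsilon$. By Lemma 1, $\mathrm{loss}_\pi(t,v)>p\epsilon$, so $v$ is interior to a gap $[a,b]$, which it splits. Write $h_u$ for the value at $t$ of the policy added at $u$. These lines support the convex function $V^*(t,\cdot)$, so on $[a,b]$ their upper envelope is $\max(h_a,h_b)$.

The policy $\pi$ dominates from its anchor up to $v$. It does not dominate beyond $v$, where its error would be larger. Hence $v$ is the crossing point of $h_a$ and $h_b$. Moreover, $\pi$ dominates at one end of the gap, and by Lemma 1 it is optimal there. The Lipschitz bound then gives $b-a>\epsilon/2$.

The gaps that get split form a tree under inclusion. It suffices to bound its depth and its number of leaves.

*Depth.* For each entrance and gap, define

$$A=h_a(a)-h_b(a),\qquad B=h_b(b)-h_a(b),\qquad \Delta=\mathrm{slope}(h_b)-\mathrm{slope}(h_a).$$

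These satisfy $A+B=\Delta(b-a)$ and lie in $[0,1]$. By convexity, none increases on passing to a smaller gap. When this entrance causes a split, all three exceed $p\epsilon$, and $b-v=B/\Delta$.

Let $B'$ and $\Delta'$ be the quantities for $[a,v]$. The inequality $h_b(b)\ge h_v(b)$ says that $B\ge B'+\Delta'B/\Delta$. Thus $B'/B+\Delta'/\Delta\le1$, and so $B'\Delta'\le B\Delta/4$. Symmetrically, $A\Delta$ falls by a factor of at least 4 on $[v,b]$. The product $AB\Delta$ therefore falls by a factor of at least 4 in both parts. Since it exceeds $(p\epsilon)^3$ at every split caused by this entrance, the depth is $O(k\log(2/(p\epsilon)))$.

*Leaves.* For the $M$ given policies $\sigma$, the intervals $\{v:BE_\sigma(v)\le\epsilon\}$ cover $[0,1]$. Let $Z$ be the set of their endpoints. Every split gap $[a,b]$ is within distance $r=2H(b-a)$ of $Z$.

To see this, suppose otherwise. Then $[a-r,b+r]$ lies in the interval of one $\sigma$. There each convex function $\mathrm{loss}_\sigma(s,\cdot)$ takes values in $[0,\epsilon H]$, so its subgradients on $[a,b]$ have magnitude at most $\epsilon H/r$. The line $f_\pi(s,\cdot)-f_\sigma(s,\cdot)$ supports it at an end of the gap. Therefore $\mathrm{loss}_\pi(s,v)\le2(\epsilon H/r)(b-a)=\epsilon$ for every $s$, contrary to $BE_\pi(v)>\epsilon$.

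The leaves have disjoint interiors. For each point of $Z$ and each $i$, only $O(H)$ leaves with length in $(2^{-i-1},2^{-i}]$ can be this close to the point. All lengths exceed $\epsilon/2$, so there are $O(MH\log(2/\epsilon))$ leaves. ∎

If a rational model has positive reach $p$, then $\log(1/p)$ is polynomial in its encoding length, by Cramer's rule. For a fixed discount, Theorem 4 thus answers Parr's question positively for such regions with one exit.

### 5.3 Changing the Test

Call a cache an *$\epsilon$-cover* if, for every $v$, some member has $BE_\pi(v)\le\epsilon$. Every $\epsilon$-optimal cache is an $\epsilon$-cover. The weaker property already gives the global guarantee for which the caches are built.

**Lemma 7** *Let an MDP be partitioned into regions, each with an $\epsilon$-cover. Let $W$ solve the high-level problem, so that $W(t)=\max_\pi f_\pi(t,W)$ at each entrance $t$, with $\pi$ ranging over the cache of the region containing $t$. If the values of $W$ lie in the covered range, then $W$ is within $\epsilon H$ of the optimal value of the whole MDP at every entrance.*

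**Proof:** In each region choose a cached policy with Bellman error at most $\epsilon$ at $W$, and let $U(s)$ be its value at $s$. Then $U\le W$ at all entrances. Replacing the exit values $W$ by $U$ can only lower a backup, so every backup of $U$ in the whole MDP is at most $U+\epsilon$. The optimal value is therefore at most $U+\epsilon H$. At an entrance this is at most $W+\epsilon H$, and $W$ is attained by the high-level policy. ∎

*Averaged search* is value space search with one change: the dominating policy is the one that maximizes $\bar f_\pi(v)=\frac1n\sum_{s\in G}f_\pi(s,v)$. Domination is still described by linear constraints, so each iteration still takes polynomial time.

**Theorem 5** *For any region and any $0<\epsilon\le1$, averaged search returns an $\epsilon$-cover with at most $1+\lceil\sqrt{dn/\epsilon}\,\rceil^d$ policies. If there are at most $n_A$ actions per state and some $\epsilon$-cover has $M$ policies, the size is also at most*

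$$1+M\,(nn_A+2d)^{d(d+1)}\,\big(2+\log_2(1/\epsilon)\big)^d\,\big\lceil2\sqrt{dnH}\,\big\rceil^d .$$

**Proof:** The stopping test ensures that the output is a cover. By Lemma 1, each added policy exceeds all earlier ones in $\bar f$ by more than $\epsilon/n$ at its anchor. Lemma 6 gives the first bound.

For the second, let $\sigma$ range over the given cover. The set $\{v\in[0,1]^d:BE_\sigma(v)\le\epsilon\}$ is a polytope with at most $(nn_A+2d)^d$ vertices. By Carathéodory's theorem, each anchor can be written as

$$u=z_0+\sum_{i=1}^d\lambda_i(z_i-z_0),$$

a convex combination of vertices $z_0,\dots,z_d$ of one such polytope, with repetition allowed and with $z_0$ having the largest weight. Let $b_i$ be the least of $\epsilon,2\epsilon,4\epsilon,\dots$ that is at least $\lambda_i$. Group the added policies by $\sigma$, by the tuple of vertices, and by the $b_i$. It suffices to show that each group has at most $\lceil2\sqrt{dnH}\,\rceil^d$ members.

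Use the coordinates $\lambda_i/b_i\in[0,1]$. If $\pi$ was added at $u$, then $h=\bar f_\pi-\bar f_\sigma$ satisfies $h(u)\ge0$, and $h\le\epsilon H$ throughout the polytope. If $b_i>\epsilon$, then $\lambda_i$ can move by $b_i/2$ in either direction without leaving the polytope. The $i$th partial derivative of $h$ then has magnitude at most $2\epsilon H$. If $b_i=\epsilon$, it has magnitude $\epsilon|h(z_i)-h(z_0)|\le2\epsilon$.

Divide each $h$ by $4\epsilon H$ and add half the sum of the coordinates. The gradients now lie in $[0,1]^d$, and Lemma 6 applies with $\eta=1/(4nH)$. ∎

For fixed $d$ and $\beta$, the second bound is $M$ times a polynomial in the size of the region and $\log(1/\epsilon)$. No assumption on the reach is needed. On the region of Theorem 1, the first bound gives $O(m/\epsilon)$ policies.

## 6 Conclusion

This paper showed that value space search can generate exponentially many policies when three suffice, with two exits and constant accuracy. The obstacle is the combination of caching optimal policies and requiring the best policy at an entrance to be good at every state. For one entrance, fixed discount and fan-out, and small $\epsilon$ and $p/\epsilon$, Theorems 2 and 3 determine the cost of this combination up to a constant factor. Ranking policies by their average value removes the dependence on reach and keeps the global error bound.

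The lower bounds concern Parr's definition of an $\epsilon$-optimal cache. They do not apply to covers, or to his convex hull algorithm, which uses a different criterion. The tight bound describes the smallest anchored cache. For the unmodified search with $d\ge2$, the exponent of $1/p$ is placed only between $(d-1)/2$ and $d/2$. It also remains open whether policies that are optimal nowhere can always pass the original test, with suitable tie-breaking, using a cache whose size depends only on $\epsilon$, $d$, and $\beta$.
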